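# Curvature Thresholds: Training Compact Scenario Models for Smooth Strongly Convex Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated learning fits context-dependent scenario probabilities through the cost of the decisions they induce. A few scenarios can represent a good decision rule, but the fitting problem is nonconvex. We determine when it can be solved for unconstrained smooth strongly convex programs with a fixed shared support and bounded loss gradients. If all costs have curvature between $\mu$ and $\kappa\mu$, there are two sharp thresholds. For $\kappa<3$ and twice continuously differentiable costs, every stationary point over a convex class of probability models has excess risk within a constant factor of the best in the class. For every $\kappa>3$, spurious strict local minima can occur. For $\kappa<3+2\sqrt2$, an update that omits the inverse Hessian from the usual gradient still gives a constant-factor guarantee. For an affine class with $P$ parameters, it uses one solve per observation and has additional error $O(P\log n/n)$ after $n$ observations. For $\kappa>3+2\sqrt2$, every learner needs, in the worst case, a number of observations or cost-and-solver oracle calls exponential in the decision dimension $d$. This holds even when $d$ scenarios with affine-softmax probabilities reproduce every optimal decision. An exponential bound also holds for statistical query learners that know the costs.

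## 1. Introduction

A planner who reserves capacity each morning solves nearly the same stochastic program every day. What changes is the observed context, which shifts the distribution of demand. One way to use this information is to keep a small set of demand scenarios and learn how their probabilities should depend on the context. Integrated learning judges these probabilities by the realized cost of the resulting decisions (Donti et al. 2017, Qi et al. 2026).

This criterion permits drastic compression, because the scenarios only have to steer the optimizer to the right decision. You et al. (2026) exploit this freedom in KKT Atlas. They fit a few shared scenarios in each region of the context space by differentiating the Karush–Kuhn–Tucker (KKT) conditions of the downstream problem. Their excess-risk bound contains the optimization error of this nonconvex fit, which they leave uncontrolled. The bound therefore does not say whether training finds a good compact model when one exists.

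We answer this question for smooth strongly convex programs. The answer depends on two condition numbers: $\kappa$ for the scenario costs in the model and $\kappa_0$ for the true conditional risk. Define

$$
\omega:=\arcsin\frac{\kappa-1}{\kappa+1},\qquad \omega_0:=\arcsin\frac{\kappa_0-1}{\kappa_0+1}. \tag{1}
$$

These are the largest angles through which the corresponding Hessians can turn a vector. The KKT gradient passes a decision error through three such turns, and it remains informative when their sum is less than a right angle. One turn, caused by the inverse Hessian, can be removed. We prove that no algorithm can avoid the other two in the worst case.

**Contributions.** The guarantees below concern a fixed support, no inequality constraints on the decision, and bounded loss gradients. They do not require the true distribution to belong to the model class. Table 1 summarizes the three regions.

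(i) *We locate the threshold at which spurious local minima appear.* If $\omega_0+2\omega<\pi/2$ and the scenario costs are twice continuously differentiable, every stationary point over a convex model class is optimal up to a constant factor. If $\omega_0+2\omega>\pi/2$, this fails with two scenarios and two decision variables.

(ii) *We show that a simpler update works on a strictly larger region.* If $\omega_0+\omega<\pi/2$, a one-pass procedure that uses no Hessians attains a constant multiple of the best excess risk in the class, plus an error of nearly $1/n$. Its work per observation is polynomial for affine classes over polytopes. For finite classes, including nets of affine-softmax models, the numbers of observations and solves needed are logarithmic in the class size.

(iii) *We prove that the larger region cannot be extended.* If $\omega_0+\omega>\pi/2$, constant accuracy can require exponentially many observations or oracle calls. The bound applies to every algorithm and every form of decision rule, even when a compact model has zero excess risk. We also prove that models which reproduce the gradient of the conditional risk are trainable at every condition number. The obstruction therefore comes from compression that preserves decisions alone.

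**Table 1.** Worst-case behavior of integrated learning.

| Condition | When $\kappa_0=\kappa$ | Stationary points | Observations and oracle calls |
|---|---|---|---|
| $\omega_0+2\omega<\pi/2$ | $\kappa<3$ | Optimal up to a constant factor | Polynomial |
| $\omega_0+\omega<\pi/2<\omega_0+2\omega$ | $3<\kappa<3+2\sqrt2$ | Can be spurious | Polynomial |
| $\omega_0+\omega>\pi/2$ | $\kappa>3+2\sqrt2$ | Can be spurious | Exponential |

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the training procedures, Section 5 states the guarantees, and Section 6 concludes. All proofs are in the e-companion.

## 2. Related Literature

### 2.1. Integrated learning and compact scenario models

Differentiation through optimality conditions is a standard tool of decision-focused learning (Amos and Kolter 2017, Mandi et al. 2024). Recent work applies it to scenario generation (Zhou et al. 2026) and reduces its cost (Xu and Teng 2026). Elmachtoub and Grigas (2022) give a convex surrogate for linear objectives. For nonlinear objectives, Qi et al. (2026) and You et al. (2026) bound the generalization error of the nonconvex fit. Hanneke et al. (2025) show that $d+1$ reweighted strictly convex losses reproduce the minimizer of any mixture in dimension $d$. These results address representation and estimation. Our subject is the training problem that lies between them.

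### 2.2. Global guarantees for nonconvex training

Fitting scenario probabilities is a bilevel reweighting problem. Ivanova and Ablin (2023) exhibit poor sparse solutions of such problems, and Xiao and Chen (2025) prove global convergence in particular linear models. Policy optimization has guarantees for stationary points under closure or approximation conditions (Agarwal et al. 2021, Bhandari and Russo 2024). Our Proposition 1 is of that kind. Theorems 1 and 2 instead compare with the best *decisions* available in the class.

The closest algorithmic idea is to omit the derivative of a monotone link when learning a generalized linear model (Kakade et al. 2011; see also Frei et al. 2020). Omitting the inverse Hessian is also an established heuristic in bilevel learning and data reweighting (Luketina et al. 2016, Ren et al. 2018, Fung et al. 2022). The use of turning angles to study products of positive operators goes back to Gustafson (1968). Our online steps are those of Cesa-Bianchi et al. (2007) and Hazan et al. (2007), and their conversion to fast rates follows the approach of Koolen et al. (2016). To our knowledge, the two thresholds and the optimality of the Hessian-free update's range are new.

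### 2.3. Lower bounds

Our hard costs take a maximum over exponentially many nearly orthogonal directions, a device used by Feldman (2016). The hidden-shift argument resembles the analysis of Even and Mansour (1997). The statistical query model is due to Kearns (1998), and the orthogonality argument to Blum et al. (1994). The new step is an embedding of a hidden shift that works at every pair of condition numbers beyond the algorithmic threshold.

## 3. Problem Setting and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Delta_K$ is the probability simplex, and gradients are taken in the decision. All functions are measurable.

### 3.1. Contextual stochastic program

After observing a context $x$, the planner chooses $z\in\mathbb R^d$ and incurs the loss $\ell(z,\xi;x)$. Linear equality constraints can be eliminated in advance. The conditional risk is $R_0(z;x):=\mathbb E[\ell(z,\xi;x)\mid x]$. We write $z^\star(x)$ for its minimizer and

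$$
E_x(z):=R_0(z;x)-R_0(z^\star(x);x)
$$

for the excess risk at $x$.

A shared support consists of $K$ scenarios with costs $f_1(z;x),\dots,f_K(z;x)$. Typically, $f_k$ is the loss at a scenario $\tilde\xi_k$ plus a regularizer. Because $f_k$ may depend on $x$, different regions of the context space may use different scenarios. For $p\in\Delta_K$, let

$$
f_p:=\sum_{k=1}^Kp_kf_k,\qquad z(p;x):=\arg\min_z f_p(z;x).
$$

The attainable decisions form the set $\mathcal Z(x):=\{z(p;x):p\in\Delta_K\}$. A *probability model* is a map $x\mapsto p(x)\in\Delta_K$. Its excess risk is

$$
\mathcal E(p):=\mathbb E\big[E_x\big(z(p(x);x)\big)\big].
$$

**Assumption 1 (Curvature).** For every $x$, each $f_k(\cdot;x)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $R_0(\cdot;x)$ is $\mu_0$-strongly convex with an $L_0$-Lipschitz gradient. We set $\kappa:=L/\mu$ and $\kappa_0:=L_0/\mu_0$.

**Assumption 2 (Loss gradients).** For every $x$ and $z\in\mathcal Z(x)$, we have $\mathbb E[\nabla\ell(z,\xi;x)\mid x]=\nabla R_0(z;x)$ and $\|\nabla\ell(z,\xi;x)\|\le G$ almost surely.

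Under these assumptions, every attainable decision is within $G/\mu_0$ of $z^\star(x)$. Hence $\mathcal Z(x)$ has diameter at most $2G/\mu_0$.

### 3.2. Update directions

Fix $x$, let $p,p'\in\Delta_K$, and put $z=z(p;x)$. If the scenario costs are twice continuously differentiable, the implicit function theorem applied to $\nabla f_p(z;x)=0$ gives

$$
\frac{d}{d\epsilon}R_0\big(z(p+\epsilon(p'-p);x);x\big)\Big|_{\epsilon=0}
=-\big\langle\nabla R_0(z;x),\,M\nabla f_{p'}(z;x)\big\rangle, \tag{2}
$$

where $M=(\nabla^2f_p(z;x))^{-1}$. We compare two choices of the matrix $M$, each with an associated angle:

$$
\begin{aligned}
\text{KKT rule:}\quad&M=(\nabla^2f_p(z;x))^{-1},&\Omega&:=\omega_0+2\omega,\\
\text{Hessian-free rule:}\quad&M=(\mu L)^{-1/2}I,&\Omega&:=\omega_0+\omega.
\end{aligned} \tag{3}
$$

Whenever we use the KKT rule or discuss stationary points, we assume twice continuously differentiable scenario costs. The Hessian-free rule does not need this assumption.

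A model $p$ is *stationary* in a convex class $\mathcal P$ if the directional derivative of $\mathcal E$ at $p$ toward every $p'\in\mathcal P$ is nonnegative. Local minimizers are stationary.

## 4. Construction of the Training Procedures

Given independent observations $(x_t,\xi_t)$, $t=1,\dots,n$, the procedure maintains a model $p_t$. At observation $t$, it solves for $z_t=z(p_t(x_t);x_t)$ and assigns to every model $p'$ the reward

$$
r_t(p'):=\big\langle\nabla\ell(z_t,\xi_t;x_t),\,M_t\nabla f_{p'(x_t)}(z_t;x_t)\big\rangle, \tag{4}
$$

with $M_t$ given by Eq. (3). The reward is linear in $p'$ and vanishes at $p_t$. Under the KKT rule, it is the negative of the usual stochastic directional derivative. The updates below use an input $\alpha>0$ and the step parameter $\gamma:=\alpha/(2G^2)$.

### 4.1. Affine classes

An *affine class* is a family $\mathcal P=\{p_\theta:\theta\in\Theta\}$ of probability models in which $p_\theta(x)$ is affine in $\theta\in\mathbb R^P$. The set $\Theta$ is compact and convex with diameter at most $D$. We assume that $\theta\mapsto\nabla f_{p_\theta(x)}(z;x)$ is $J$-Lipschitz for all $x$ and $z\in\mathcal Z(x)$. Examples include affine probabilities on bounded regions and blends of local probability vectors by a fixed partition of unity.

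Write $r_t(p_\theta)=\langle g_t,\theta-\theta_t\rangle$. Starting from any $\theta_1\in\Theta$ and $S_0=(\gamma D)^{-2}I$, set

$$
S_t=S_{t-1}+g_tg_t^\top,\qquad
\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\|\theta-\theta_t-\gamma^{-1}S_t^{-1}g_t\big\|_{S_t}, \tag{5}
$$

where $\|u\|_S^2=u^\top Su$. The complexity of the class is measured by

$$
\Lambda:=1+P\log\big\{1+n(\gamma DGJ/\mu)^2\big\}.
$$

### 4.2. Finite classes

For a finite class $\mathcal P$, start with uniform weights $w_1$ and set

$$
p_t=\sum_{p'\in\mathcal P}w_t(p')\,p',\qquad
w_{t+1}(p')=w_t(p')\{1+\gamma r_t(p')/2\}. \tag{6}
$$

Here $\Lambda:=4\log|\mathcal P|$. Each $p_t$ uses the same $K$ scenarios as the members of $\mathcal P$.

**Algorithm 1 (One-pass training).** For $t=1,\dots,n$, compute $z_t$, form the reward in Eq. (4), and apply Eq. (5) or Eq. (6). Return $\widehat p=p_t$ for a uniformly random $t\in\{1,\dots,n\}$.

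Under the Hessian-free rule, each observation costs one downstream solve, $K$ scenario gradients, and one loss gradient. For an affine class over a polytope, the remaining work is linear algebra and one convex quadratic program. For a finite class, it is proportional to $|\mathcal P|$.

## 5. Theoretical Guarantees

Section 5.1 treats stationary points, and Section 5.2 treats Algorithm 1. Section 5.3 gives the matching lower bound. Section 5.4 identifies a stronger form of approximation under which both thresholds disappear.

### 5.1. Stationary points

**Theorem 1 (Threshold for spurious minima).**

(i) *Suppose Assumptions 1 and 2 hold, the scenario costs are twice continuously differentiable, and $\omega_0+2\omega<\pi/2$. Let $c:=\cos(\omega_0+2\omega)$. Every stationary point $p$ of a convex class $\mathcal P$ satisfies*

$$
\mathcal E(p)\le\Big(1+\frac{\kappa^2\kappa_0}{c}\Big)^2\inf_{p'\in\mathcal P}\mathcal E(p').
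$$

(ii) *If $\omega_0+2\omega>\pi/2$, there is an instance satisfying both assumptions, with one context, $d=K=2$, and quadratic costs, in which $\min_{\Delta_2}\mathcal E=0$ but a strict local minimizer on $\Delta_2$ has positive excess risk.*

*Proof.* See Section EC.1.2. ∎

The factor in part (i) is independent of $d$, $K$, and the data distribution. If the class contains a model that makes optimal decisions, every stationary point does so too. In part (ii), gradient flow on a softmax logit tends to the bad minimizer from an open set of initial values.

### 5.2. Finite-sample training guarantee

**Theorem 2 (Training below the thresholds).** *Suppose Assumptions 1 and 2 hold. Choose a rule in Eq. (3) whose angle satisfies $\Omega<\pi/2$, and put*

$$
c:=\cos\Omega,\qquad \alpha:=c\mu_0/\kappa,\qquad C:=4\kappa^4\kappa_0^2/c^2.
$$

*For an affine or finite class $\mathcal P$, Algorithm 1 satisfies*

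$$
\mathbb E\,\mathcal E(\widehat p)\le(2+C)\inf_{p'\in\mathcal P}\mathcal E(p')+\frac{CG^2\Lambda}{L_0\,n}. \tag{7}
$$

*Proof.* See Section EC.1.4. ∎

Equation (7) bounds the population risk of the model that the algorithm returns, so no optimization error is left unaccounted for. The condition for the Hessian-free rule can be written as

$$
(\sqrt\kappa-1)(\sqrt{\kappa_0}-1)<2. \tag{8}
$$

It holds on a strictly larger region than the condition for the exact gradient. Adding quadratic regularization to the scenario costs moves $\kappa$ toward one without changing $\kappa_0$. Enough regularization therefore enforces Eq. (8), although the benchmark in Eq. (7) is then the best regularized model.

The finite case covers affine-softmax probabilities through a net. Two models within $\ell_1$ distance $\epsilon$ at every context have decisions within $2\kappa G\epsilon/\mu_0$ of each other. Their excess risks differ by at most $G$ times this amount. An affine-softmax class with $P$ bounded parameters on bounded contexts can thus be replaced by a finite class with $\Lambda=O(P\log(Pn))$. The numbers of observations and solves remain polynomial, but we do not claim polynomial running time in this case.

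### 5.3. Intractability above the second threshold

We consider two models of computation.

An *oracle learner* sees each observation together with its entire realized loss function. It may also call an oracle that returns either $z(p;x)$ for a chosen $p$ and $x$, or the value and all existing derivatives of a chosen scenario cost at a chosen point. It is then shown a fresh context and outputs a decision. Calls made at that stage count toward its total, and all other computation is free.

A *statistical query learner* knows the scenario costs completely. It accesses the data by requesting expectations of functions with values in $[-1,1]$. Each answer may be wrong by at most a given tolerance. Both kinds of learner may be randomized and may return arbitrary decisions.

**Theorem 3 (Exponential lower bound).** *Fix $\kappa,\kappa_0$ with $\omega_0+\omega>\pi/2$. There are constants $c_0,\epsilon_0>0$ and, for infinitely many $d$, a family of instances with $K=d$ scenarios and the following properties.*

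- *Assumptions 1 and 2 hold with $\mu=\mu_0=1$ and $G=O(\sqrt d)$. Every realized loss is a quadratic whose Hessian has spectrum in $[1,\kappa_0]$.*
- *A known class $\mathcal P$ of $2^{O(d)}$ affine-softmax models contains a model with zero excess risk. It lies in an affine class with $P=d/2$ and $DJ=O(1)$.*
- *Empirical risk minimization over $\mathcal P$ has expected excess risk $O(\sqrt{d/n})$.*

*Nevertheless, each of the following learners has expected excess risk at least $\epsilon_0$ on some instance of the family:*

(i) *every oracle learner that uses at most $2^{c_0d}$ observations and at most $2^{c_0d}$ calls;*

(ii) *every statistical query learner that uses at most $2^{c_0d}$ queries of tolerance $2^{-c_0d}$, for some admissible answers.*

*All constants depend only on $\kappa$ and $\kappa_0$.*

*Proof.* See Sections EC.1.5–EC.1.7. ∎

The parameters that enter Eq. (7) are polynomial in $d$ for these instances, and $O(d)$ observations suffice statistically for any fixed accuracy. Theorems 2 and 3 therefore identify Eq. (8) as the exact boundary between polynomial and exponential oracle complexity, apart from the case of equality. Since the learner's output is unrestricted, the lower bound also applies to neural probability models and to procedures that move these scenarios by changing the linear terms of their costs.

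### 5.4. Models that reproduce gradients

For a model $p'$, define its gradient error by

$$
\varepsilon(p')^2:=\mathbb E\Big[\sup_{z\in\mathcal Z(x)}\big\|\nabla R_0(z;x)-\nabla f_{p'(x)}(z;x)\big\|^2\Big].
$$

You et al. (2026, Theorem 2) bound an error of this type under their affine-gradient model. It can be large even when $\mathcal E(p')=0$.

**Proposition 1 (Training at every condition number).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon:=\inf_{p'\in\mathcal P}\varepsilon(p')$.*

(i) *If the scenario costs are twice continuously differentiable and $\mathcal P$ is convex, every stationary point satisfies $\mathcal E(p)\le(1+\kappa)^2\varepsilon^2/(2\mu_0)$.*

(ii) *For an affine or finite class, Algorithm 1 with either rule and $\alpha=\min\{\mu,\mu_0/\kappa\}$ satisfies*

$$
\mathbb E\,\mathcal E(\widehat p)\le\frac1{\mu_0}\Big\{\Big(1+\frac{2L^2}{\alpha^2}\Big)\varepsilon^2+\frac{4L^2G^2\Lambda}{\alpha^2n}\Big\}.
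$$

*Proof.* See Section EC.1.4. ∎

## 6. Conclusion

For smooth strongly convex programs, two angle conditions decide whether a compact scenario model can be trained to make nearly the best decisions in its class. The first describes the stationary points of the operational loss. The second describes what any learner can achieve with polynomially many observations and oracle calls. Between the two, exact differentiation can be trapped while a cheaper update succeeds. Beyond the second, a support that preserves optimal decisions may be untrainable, whereas one that preserves gradients remains trainable.

The thresholds are worst-case statements, and structured problems can behave better. With one decision variable, for example, all turning angles vanish and our proofs hold with $c=1$. Our positive results do not cover inequality constraints or the joint fitting of scenario locations. The two boundary cases remain open, as does hardness for general algorithms when the costs are given explicitly.

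# E-Companion

## EC.1. Proofs and Auxiliary Results

We suppress the context when it is fixed.

### EC.1.1. Turning angles and alignment

**Lemma EC.1.** *Let $\sin\omega=(L-\mu)/(L+\mu)$ with $0\le\omega<\pi/2$.*

(i) *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. For $u=z-z'\ne0$, the vector $w=\nabla f(z)-\nabla f(z')$ satisfies $\mu\|u\|\le\|w\|\le L\|u\|$ and makes an angle of at most $\omega$ with $u$.*

(ii) *If unit vectors $u,e\in\mathbb R^2$ make an angle $\psi\le\omega$, some symmetric matrix with spectrum in $[\mu,L]$ maps $u$ to a positive multiple of $e$. If $\psi<\omega$, the spectrum can be taken in $(\mu,L)$.*

*Proof.* Put $\bar\mu=(L+\mu)/2$. We use the standard inequality $\langle w-\mu u,Lu-w\rangle\ge0$ (Nesterov 2018, Theorem 2.1.12). It is equivalent to $\|w-\bar\mu u\|\le\bar\mu\|u\|\sin\omega$, which gives (i).

For (ii), the vector $e\cos\psi-u$ has length $\sin\psi$. Choose a reflection $S$ with $(\sin\psi)Su=e\cos\psi-u$. The matrix $\bar\mu(I+S\sin\psi)$ maps $u$ to $(\bar\mu\cos\psi)e$ and has eigenvalues $\bar\mu(1\pm\sin\psi)$. ∎

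**Lemma EC.2.** *Suppose Assumption 1 holds. For $p,p'\in\Delta_K$ and either rule, put $z=z(p)$, $z'=z(p')$, and $v=M\nabla f_{p'}(z)$. Then*

$$
\|z-z'\|/\kappa\le\|v\|\le\kappa\|z-z'\|,\qquad
\sqrt{E_x(z)}\le\sqrt{E_x(z')}+\kappa\sqrt{L_0/2}\,\|v\|. \tag{EC.1}
$$

*If $\Omega<\pi/2$ and $c=\cos\Omega$, then also*

$$
\langle\nabla R_0(z),v\rangle\ge\frac{c\mu_0}{\kappa}\|v\|^2-\sqrt{2L_0E_x(z')}\,\|v\|. \tag{EC.2}
$$

*Proof.* Let $u=z-z'$. If $u=0$, then $v=0$ and the claims hold. Otherwise, $\nabla f_{p'}(z)=\nabla f_{p'}(z)-\nabla f_{p'}(z')$. By Lemma EC.1(i), this vector has length between $\mu\|u\|$ and $L\|u\|$ and is within angle $\omega$ of $u$. Under either rule, $M$ has spectrum in $[1/L,1/\mu]$. This proves the first claim.

Smoothness gives $\|\nabla R_0(z')\|\le\sqrt{2L_0E_x(z')}$. Therefore

$$
E_x(z)\le E_x(z')+\|\nabla R_0(z')\|\|u\|+\tfrac{L_0}2\|u\|^2\le\Big(\sqrt{E_x(z')}+\sqrt{L_0/2}\,\|u\|\Big)^2,
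$$

which proves the second claim.

The matrix $M$ turns a vector by at most $\omega$ under the KKT rule, by Lemma EC.1(i) applied to a quadratic. It does not turn vectors under the Hessian-free rule. The vector $\nabla R_0(z)-\nabla R_0(z')$ is within angle $\omega_0$ of $u$ and has length at least $\mu_0\|u\|$. By the triangle inequality for angles, it is within angle $\Omega$ of $v$. Hence

$$
\langle\nabla R_0(z),v\rangle\ge c\mu_0\|u\|\|v\|-\|\nabla R_0(z')\|\|v\|.
$$

Using $\|u\|\ge\|v\|/\kappa$ gives Eq. (EC.2). ∎

### EC.1.2. Proof of Theorem 1

*Part (i).* Fix $p'\in\mathcal P$, define $v$ at each context using the KKT rule, and put $V=(\mathbb E\|v\|^2)^{1/2}$. The minimizer of each $f_k$ lies in $\mathcal Z(x)$, so $\|\nabla f_k\|\le2LG/\mu_0$ on $\mathcal Z(x)$. The derivatives along the segment from $p$ to $p'$ are thus uniformly bounded, and we may take expectations in Eq. (2).

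Stationarity gives $\mathbb E\langle\nabla R_0(z;x),v\rangle\le0$. Equation (EC.2) and the Cauchy–Schwarz inequality imply

$$
V\le\frac{\kappa\sqrt{2L_0\mathcal E(p')}}{c\mu_0}.
$$

Minkowski's inequality applied to Eq. (EC.1) now gives $\sqrt{\mathcal E(p)}\le(1+\kappa^2\kappa_0/c)\sqrt{\mathcal E(p')}$. Take the infimum over $p'$.

*Part (ii).* Choose $\psi\in[0,\omega]$ and $\psi_0\in[0,\omega_0]$ with $\pi/2<\psi_0+2\psi<\pi$. Fix a unit vector $u\in\mathbb R^2$. Lemma EC.1(ii) provides symmetric matrices with the following properties:

- $B$ has spectrum in $[1,\kappa]$ and turns $u$ counterclockwise by $\psi$.
- $H^{-1}$ has spectrum in $[1/\kappa,1]$ and turns $Bu$ counterclockwise by $\psi$.
- $A$ has spectrum in $[1,\kappa_0]$ and turns $u$ clockwise by $\psi_0$.

Thus $\langle Au,H^{-1}Bu\rangle<0$. Define

$$
f_1(z)=\tfrac12(z-u)^\top H(z-u),\qquad f_2(z)=\tfrac12z^\top Bz,\qquad \ell(z)=R_0(z)=\tfrac12z^\top Az.
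$$

Assumption 1 holds, and Assumption 2 holds because the attainable set is compact. The vector $p=(0,1)$ gives the optimal decision $0$. The vector $p=(1,0)$ gives the decision $u$, whose excess risk is positive. By Eq. (2), the derivative at $(1,0)$ toward $(0,1)$ is $-\langle Au,H^{-1}Bu\rangle>0$. Hence $(1,0)$ is a strict local minimizer. ∎

### EC.1.3. Online updates

**Lemma EC.3.** *Suppose Assumptions 1 and 2 hold and $0<\alpha\le\mu_0/\kappa$. Let $p'\in\mathcal P$. Suppose that, for every $x$ and $p\in\Delta_K$, the vectors $z=z(p;x)$ and $v=M\nabla f_{p'(x)}(z;x)$ satisfy*

$$
\langle\nabla R_0(z;x),v\rangle\ge\alpha\|v\|^2-\beta(x)\|v\|.
$$

*Then the vectors $v_t=M_t\nabla f_{p'(x_t)}(z_t;x_t)$ generated by Algorithm 1 satisfy*

$$
\frac1n\sum_{t=1}^n\mathbb E\|v_t\|^2\le\frac{2\,\mathbb E\beta(x)^2+4G^2\Lambda/n}{\alpha^2}. \tag{EC.3}
$$

*Proof.* Write $r_t=r_t(p')$. We first prove the pathwise bound

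$$
\sum_tr_t\le\frac\gamma2\sum_tr_t^2+\frac{\Lambda}{2\gamma}. \tag{EC.4}
$$

*Step 1. Affine classes.* Let $p'=p_\theta$. Projection onto $\Theta$ does not increase the distance to $\theta$ in the norm $\|\cdot\|_{S_t}$. Therefore

$$
\|\theta_{t+1}-\theta\|_{S_t}^2\le\|\theta_t-\theta\|_{S_{t-1}}^2+r_t^2-\frac2\gamma r_t+\frac{g_t^\top S_t^{-1}g_t}{\gamma^2}.
$$

We have $\|\theta_1-\theta\|_{S_0}^2\le\gamma^{-2}$. Also,

$$
g_t^\top S_t^{-1}g_t=1-\frac{\det S_{t-1}}{\det S_t}\le\log\frac{\det S_t}{\det S_{t-1}}.
$$

Since $\|g_t\|\le GJ/\mu$, these terms sum to at most $\log(\det S_n/\det S_0)\le\Lambda-1$. Summing over $t$ gives Eq. (EC.4).

*Step 2. Finite classes.* By Eq. (EC.1) and the diameter bound on $\mathcal Z(x)$, every reward has absolute value at most $2\kappa G^2/\mu_0\le1/\gamma$. The weights therefore stay positive. They keep unit sum because their weighted reward is $r_t(p_t)=0$. From $w_{n+1}(p')\le1$ we obtain

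$$
\sum_t\log(1+\gamma r_t/2)\le\log|\mathcal P|.
$$

The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives Eq. (EC.4).

*Step 3. Expectations.* The model $p_t$ is independent of $(x_t,\xi_t)$. Hence $r_t^2\le G^2\|v_t\|^2$ and

$$
\mathbb Er_t=\mathbb E\langle\nabla R_0(z_t;x_t),v_t\rangle\ge\frac\alpha2\mathbb E\|v_t\|^2-\frac{\mathbb E\beta(x)^2}{2\alpha}.
$$

Substituting into Eq. (EC.4) with $\gamma=\alpha/(2G^2)$ gives

$$
\frac\alpha4\sum_t\mathbb E\|v_t\|^2\le\frac{n\,\mathbb E\beta(x)^2}{2\alpha}+\frac{G^2\Lambda}{\alpha}.
$$

This is Eq. (EC.3). ∎

### EC.1.4. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Fix $p'\in\mathcal P$. By Eq. (EC.2), Lemma EC.3 applies with $\beta(x)^2=2L_0E_x(z(p'(x);x))$. Squaring the second inequality in Eq. (EC.1) gives

$$
\begin{aligned}
\mathbb E\,\mathcal E(\widehat p)&\le2\mathcal E(p')+\frac{\kappa^2L_0}{n}\sum_t\mathbb E\|v_t\|^2\\
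&\le2\mathcal E(p')+\frac{4\kappa^4L_0}{c^2\mu_0^2}\Big\{L_0\mathcal E(p')+\frac{G^2\Lambda}{n}\Big\}.
\end{aligned}
$$

Taking the infimum over $p'$ proves Eq. (7). ∎

*Proof of Proposition 1.* Fix $p'$ and let $\beta(x)$ be the supremum of the gradient error over $\mathcal Z(x)$, so that $\mathbb E\beta(x)^2=\varepsilon(p')^2$. We have $\nabla f_{p'(x)}(z)=M^{-1}v$, and $M^{-1}$ has spectrum in $[\mu,L]$. Consequently,

$$
\langle\nabla R_0(z),v\rangle\ge\mu\|v\|^2-\beta\|v\|,\qquad
E_x(z)\le\frac{\|\nabla R_0(z)\|^2}{2\mu_0}\le\frac{(L\|v\|+\beta)^2}{2\mu_0}.
$$

At a stationary point, the first inequality gives $(\mathbb E\|v\|^2)^{1/2}\le\varepsilon(p')/\mu$. The second inequality and Minkowski's inequality then give part (i). For part (ii), combine Lemma EC.3 with $E_x(z)\le(L^2\|v\|^2+\beta^2)/\mu_0$. ∎

### EC.1.5. Construction of the hard instances

Assume $\omega_0+\omega>\pi/2$. The construction makes the vector supplied by the probability model orthogonal to the gradient of the true risk at the origin. Only the first of these vectors is affine in the context features. The second carries a hidden sign.

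*Step 1. Planar data.* Choose $\psi\in(\pi/2-\omega_0,\omega)$ and let $\delta=(\cos\psi,\sin\psi)$. Lemma EC.1(ii) gives symmetric matrices $B$ and $A$, with spectra in $(1,\kappa)$ and $(1,\kappa_0)$, such that

$$
B\delta=(g,0),\qquad A\delta=(0,a),\qquad g,a>0.
$$

Put $y=(B-I)\delta/(\kappa-1)$. The matrix $(B-I)/(\kappa-1)$ has spectrum in $(0,1)$, so

$$
\|y\|\le1,\qquad\|\delta-y\|\le1,\qquad \varsigma:=\langle\delta-y,y\rangle\in(0,1].
$$

Fix the constants

$$
\tau_1=\varsigma/3,\qquad\tau_2=\tau_1/(2\kappa),\qquad\eta=\tau_2^2/8.
$$

For real $\sigma$, let $A[\sigma]$ be $A$ with its off-diagonal entries multiplied by $\sigma$. The matrices $A[\sigma]$ and $A[-\sigma]$ have the same spectrum. By continuity and convexity, there is $\nu\in(0,1)$ such that $A[\sigma]$ has spectrum in $[1,\kappa_0]$ whenever $|\sigma|\le1/(1-\nu)$.

*Step 2. Contexts.* Let $N$ be a large even integer, $m=\lceil2(N+1)/\eta^2\rceil$, and $d=2m$. The context is uniform on $\mathbb F_2^N$. There are characters $\zeta_1,\dots,\zeta_m:\mathbb F_2^N\to\{\pm1\}$ such that

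$$
\Big|\sum_j\zeta_j(x)\Big|\le\eta m\quad\text{for all }x\ne0.
$$

Indeed, for independent uniform characters, Hoeffding's inequality and a union bound give failure probability at most $2^{N+1}e^{-\eta^2m/2}<1$. The values $\zeta_j(x)$ serve as the context features. The unit vectors $\zeta(x):=m^{-1/2}(\zeta_j(x))_{j\le m}$ satisfy $|\langle\zeta(x),\zeta(x')\rangle|\le\eta$ for $x\ne x'$.

An instance is specified by a function $\chi:\mathbb F_2^N\to\{\pm1\}$ and a shift $s\in\mathbb F_2^N$. For $w\in\mathbb R^2$ and $i\in\mathbb F_2^N$, define

$$
w^{[i]}:=\big(w_1\zeta(i),\ \chi(i)w_2\zeta(i)\big)\in\mathbb R^m\times\mathbb R^m.
$$

For each $i$, this map is a linear isometry. For $i\ne i'$,

$$
|\langle w^{[i]},\tilde w^{[i']}\rangle|\le\eta\|w\|\|\tilde w\|. \tag{EC.5}
$$

*Step 3. Scenario costs.* On $\mathbb R^d$, define

$$
\begin{aligned}
\Psi(w)&:=\max\Big\{\tau_1(1+\|w\|),\ \max_i\langle w,y^{[i]}\rangle\Big\},\\
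\Phi(z)&:=\min_w\big\{\Psi(w)+\tfrac12\|z-w\|^2\big\},\\
f^\circ(z)&:=\tfrac12\|z\|^2+(\kappa-1)\Phi(z).
\end{aligned}
$$

The Moreau envelope $\Phi$ is convex with a $1$-Lipschitz gradient. Moreover, $\nabla\Phi(z)=z-w$, where $w$ is the unique solution of $z-w\in\partial\Psi(w)$. Thus $f^\circ$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient.

At $w=(\delta-y)^{[i]}$, piece $i$ of $\Psi$ has value $\varsigma$. The first piece has value at most $2\varsigma/3$, and every other piece has value at most $\eta<\varsigma$. Hence $\nabla\Psi(w)=y^{[i]}$ and $\nabla\Phi(\delta^{[i]})=y^{[i]}$. It follows that

$$
\nabla f^\circ(\delta^{[i]})=(B\delta)^{[i]}=(g\,\zeta(i),0). \tag{EC.6}
$$

Write $z=(z_1,z_2)$ with $z_1,z_2\in\mathbb R^m$. The $K=2m$ scenario costs are

$$
f_{j,\sigma}(z):=f^\circ(z)-2\sigma g\sqrt m\,z_{1,j},\qquad j\le m,\quad\sigma\in\{\pm1\}.
$$

*Step 4. Probability models.* Define an affine class by

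$$
p_{\theta,j,\sigma}(x):=\frac{1+\sigma\theta_j\zeta_j(x)}{2m},\qquad\theta\in[-\tfrac12,\tfrac12]^m.
$$

Its objective is $f^\circ(z)-2gm^{-1/2}\sum_j\theta_j\zeta_j(x)z_{1,j}$. We may therefore take $D=\sqrt m$ and $J=2g/\sqrt m$.

Let $\mathcal P$ consist of the $2^N$ models with $\theta_j=\zeta_j(s')/2$, for $s'\in\mathbb F_2^N$. Each is affine-softmax in the features, with logits $\sigma\,\mathrm{artanh}(1/2)\,\zeta_j(s')\zeta_j(x)$. Its objective is $f^\circ(z)-g\langle\zeta(x+s'),z_1\rangle$. By Eq. (EC.6), its decision is $\delta^{[x+s']}$.

*Step 5. Observations.* Put $\zeta_0\equiv1$. Independently of $x$, draw $j=0$ with probability $1-\nu$, and otherwise draw $j$ uniformly from $\{1,\dots,m\}$. The realization is $\xi=(j,\sigma)$, where

$$
\sigma=\chi(x+s)\,\zeta_j(x+s).
$$

Its loss is

$$
\ell(z,\xi)=
\begin{cases}
\tfrac12z^\top\big(A[\sigma/(1-\nu)]\otimes I_m\big)z,&j=0,\\[2pt]
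\tfrac12z^\top\big(A[0]\otimes I_m\big)z-(a\sqrt m/\nu)\,\sigma z_{2,j},&j\ge1.
\end{cases}
$$

Every such Hessian has spectrum in $[1,\kappa_0]$. With $i=x+s$, the conditional risk is

$$
R_0(z;x)=\tfrac12z^\top\big(A[\chi(i)]\otimes I_m\big)z-a\chi(i)\langle\zeta(i),z_2\rangle.
$$

Its gradient at $\delta^{[i]}$ is $(A\delta)^{[i]}-(0,a)^{[i]}=0$. Therefore

$$
z^\star(x)=\delta^{[x+s]}, \tag{EC.7}
$$

and the member of $\mathcal P$ with $s'=s$ has zero excess risk.

*Step 6. Remaining properties.* The origin minimizes $\Psi$, so $\nabla f^\circ(0)=0$. Every attainable decision then has norm at most $2g\sqrt m$, which gives $G=O(\sqrt d)$. Decisions of members of $\mathcal P$ have unit norm and coordinates of size at most $m^{-1/2}$. Their losses are thus bounded in absolute value by $\kappa_0/2+a/\nu$. Hoeffding's maximal inequality bounds the expected excess risk of empirical risk minimization by $O(\sqrt{N/n})$. Since $d=\Theta(N)$, all the listed properties in Theorem 3 hold.

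### EC.1.6. Locality of the oracle

**Lemma EC.4.** *Each oracle call can be answered exactly by reading at most $1/\eta$ values of $\chi$, at positions determined by the call.*

*Proof.* For $b\in\mathbb R^d$ and $\lambda\in\{1,\kappa\}$, consider the equation

$$
b=w+\lambda q,\qquad q\in\partial\Psi(w). \tag{EC.8}
$$

It has a unique solution, since $w$ is the proximal point of $\lambda\Psi$ at $b$.

With $\lambda=1$, its solution and the value $\Psi(w)$ determine $\Phi(b)$ and $\nabla\Phi(b)$. A downstream solve has the form $\nabla f^\circ(z)=b$, where $b$ depends only on the submitted probabilities. Writing $q=\nabla\Phi(z)$ and $w=z-q$ turns this into Eq. (EC.8) with $\lambda=\kappa$. It therefore suffices to solve Eq. (EC.8).

*Step 1. Active pieces correlate with $b$.* Suppose piece $i$ is active at $w$. Then $\langle w,y^{[i]}\rangle\ge\tau_1(1+\|w\|)$, and in particular $w\ne0$. The vector $q$ is a convex combination of $\tau_1w/\|w\|$ and vectors $y^{[i']}$. Hence $\|q\|\le1$, and Eq. (EC.5) gives $\langle q,y^{[i]}\rangle\ge-\eta$. Using $\kappa\eta\le\tau_1/2$ and $\|b\|\le\|w\|+\kappa$, we obtain

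$$
\langle b,y^{[i]}\rangle\ge\tau_1/2+\tau_1\|w\|\ge\max\{\tau_1/2,\ \tau_2\|b\|\}.
$$

Let $\Pi_i$ be the orthogonal projection onto the span of $(\zeta(i),0)$ and $(0,\zeta(i))$. It does not depend on $\chi$. Since $\|\Pi_ib\|\ge\langle b,y^{[i]}\rangle$, every active piece belongs to the list

$$
\mathcal I(b):=\{i:\|\Pi_ib\|>\tau_2\|b\|/2\}.
$$

By the slack in this inequality, $\mathcal I(b)$ also contains all pieces that are active for inputs in some neighborhood of $b$.

*Step 2. The list is short.* It is empty if $b=0$. Otherwise, let $k=|\mathcal I(b)|$. The Gram matrix of $k$ distinct vectors $\zeta(i)$ has norm at most $1+k\eta$. Thus

$$
2k\eta\|b\|^2\le\sum_{i\in\mathcal I(b)}\|\Pi_ib\|^2\le(1+k\eta)\|b\|^2,
$$

so $k\le1/\eta$.

*Step 3. The list determines the answer.* Delete from $\Psi$ all linear pieces outside $\mathcal I(b)$. No piece active at $w$ is deleted, so the value and the subdifferential at $w$ are unchanged. By uniqueness, Eq. (EC.8) has the same solution for the reduced function. This also holds for all inputs near $b$, so derivatives of every order are determined as well. The reduced function depends only on the values of $\chi$ on $\mathcal I(b)$. ∎

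### EC.1.7. Proof of Theorem 3

Set $c_0=\eta^2/40$ and $\epsilon_0=(\sin^2\psi)/8$. Since $d\le10N/\eta^2$, we have $2^{c_0d}\le2^{N/4}$. In both parts, we bound the expected excess risk averaged over a random instance. Some fixed instance then satisfies the same bound.

*Part (i).* Draw $\chi$ and $s$ uniformly and independently. Give the learner all $n$ observations and the fresh context $x_0$ at the outset, which can only help it. If it makes $T$ oracle calls, Lemma EC.4 lets us simulate it with at most $T/\eta$ queries to $\chi$.

Consider an auxiliary experiment with the following independent ingredients:

- uniform contexts $x_0,\dots,x_n$;
- indices $j_1,\dots,j_n$ distributed as in Step 5, with $j_0=0$;
- uniform signs $\sigma_0,\dots,\sigma_n$;
- a uniform function $\chi'$ and a uniform shift $s$.

Run the learner on $(x_t,j_t,\sigma_t)_{t\ge1}$ and $x_0$, answering its queries with $\chi'$. Call its output $\widehat z$. The entire run is independent of $(s,\sigma_0)$.

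If the contexts are distinct, define $\chi$ by altering $\chi'$ at the $n+1$ points $x_t+s$:

$$
\chi(x_t+s):=\sigma_t\zeta_{j_t}(x_t+s).
$$

If they are not distinct, draw $\chi$ afresh. In either case, $\chi$ is uniform given the contexts, the indices, and $s$. This couples the auxiliary experiment to the real one.

When the contexts are distinct, the observations in the two experiments agree. The two runs then coincide unless the auxiliary run queries some $x_t+s$. Because that run is independent of $s$, the probability of a repeated context or of such a query is at most

$$
\frac{(n+1)^2}{2^{N+1}}+\frac{(n+1)T}{\eta\,2^N}.
$$

For $n,T\le2^{N/4}$ and large $N$, this is at most $1/4$.

When the contexts are distinct, Eq. (EC.7) gives

$$
z^\star(x_0)=\big(\cos\psi\;\zeta(x_0+s),\ \sigma_0\sin\psi\;\zeta(x_0+s)\big).
$$

The two values of the right side for $\sigma_0=\pm1$ are $2\sin\psi$ apart. Since $\widehat z$ is independent of $\sigma_0$ given $x_0$ and $s$, it is at distance at least $\sin\psi$ from that vector with probability at least $1/2$. The real learner therefore errs by at least $\sin\psi$ with probability at least $1/4$. By strong convexity, its expected excess risk is at least $\frac14\cdot\frac12\sin^2\psi=\epsilon_0$.

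*Part (ii).* Fix the known function

$$
\chi(x)=(-1)^{x_1x_2+x_3x_4+\dots+x_{N-1}x_N},
$$

and draw $s$ uniformly. For $s\ne s'$, the product $\chi(x+s)\chi(x+s')$ is, up to sign, a nontrivial character of $x$. Its mean is zero.

Let $P_0$ be the distribution of $(x,j,\sigma)$ when $\sigma$ is replaced by an independent uniform sign. The distribution of instance $s$ has density $1+\phi_s$ with respect to $P_0$, where

$$
\phi_s(x,j,\sigma)=\sigma\chi(x+s)\zeta_j(x+s).
$$

The product $\zeta_j(x+s)\zeta_j(x+s')=\zeta_j(s+s')$ does not depend on $x$. Hence the functions $\phi_s$ are orthonormal in $L^2(P_0)$. By Bessel's inequality, the expectation of any query differs from its $P_0$-expectation by more than $\varrho$ for at most $\varrho^{-2}$ shifts.

Fix the learner's random choices, and answer each query by its $P_0$-expectation whenever that answer is admissible. With $2^{c_0d}$ queries of tolerance $\varrho=2^{-c_0d}$, the learner receives the same answers for all but at most $2^{3N/4}$ shifts. On the remaining shifts, it returns the same decision rule $\widehat z(\cdot)$.

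The second blocks of the optimal rules are the functions $x\mapsto\sin\psi\,\chi(x+s)\zeta(x+s)$. They are pairwise orthogonal in $L^2$ and have norm $\sin\psi$. Thus $\widehat z$ has $L^2$ distance less than $(\sin\psi)/\sqrt2$ from at most one optimal rule. For all but $2^{3N/4}+1\le2^{N-1}$ shifts, its excess risk is consequently at least $(\sin^2\psi)/4$. Averaging over the shift and the learner's random choices gives $\epsilon_0$. ∎
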